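\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\MI}{\mathbb{I}}
\newcommand{\fs}{f_\mathrm{s}}
\newcommand{\Ss}{S_\mathrm{s}}
\newcommand{\TMSE}{\mathrm{TMSE}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\ind}{\mathbf{1}}

\title{THE MINIMUM HIGH-RATE DISTORTION OF UNIFORM ADCS\\ FOR BANDLIMITED GAUSSIAN SIGNALS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the acquisition of a bandlimited stationary Gaussian signal by a linear time-invariant filter and one uniform analog-to-digital converter (ADC) under a budget of $R$ bits per Nyquist interval. The filter, the sampling rate, the (even) number of levels, and an arbitrary nonlinear decoder are optimized jointly, and overload is taken into account. If the power spectral density $S$ is bounded above and away from zero on the band, the minimum time-averaged mean-squared error is
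$(\frac43+o(1))\,\chi(S)\,4^{-R}\ln R$ as $R\to\infty$.
The constant $\chi(S)$ is the value of a linear program and lies between half the signal power and the signal power. Hence, the rate penalty of a uniform ADC over the distortion-rate function is $\frac12\log_2\ln R+O(1)$ bits. Reaching the limit requires sampling slightly above the Nyquist rate, and a whitening filter always comes within $3$\,dB of it.
\end{abstract}

\section{Introduction}
A uniform analog-to-digital converter (ADC) has a finite dynamic range. For a fixed number of levels, a wide range makes the cells coarse, and a narrow range causes overload. The filter in front of the ADC, the sampling rate, and the recovery method all affect this trade-off. It is therefore natural to ask for the smallest error attainable when all of them are chosen freely and only the bit rate is fixed.

Neuhaus, Shlezinger, D\"orpinghaus, Eldar, and Fettweis \cite{source} solved this design problem for linear recovery and a dithered quantizer whose overload is neglected. They found the filters that minimize the time-averaged mean-squared error (TMSE), and observed that sub-Nyquist sampling is often best at low rates. At high resolution, their pre-sampling filter has $|H|^2\propto S^{-1/2}$, where $S$ is the power spectral density (PSD) of the input. The benchmark used there is analog-to-digital compression (ADX) \cite{adx}, which permits vector quantization. For a flat PSD of unit power and $R$ bits per Nyquist interval, ADX has distortion $4^{-R}$. In contrast, Hui and Neuhoff \cite{hui} showed that the best uniform quantizer, applied to the Nyquist samples, has distortion $(\frac{4\ln 2}{3}+o(1))R\,4^{-R}$. The factor $R$ is the cost of avoiding overload. These results leave open how much of it is inherent in the hardware.

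Overloaded samples can be repaired when the measurements are redundant. This idea goes back at least to the restoration of lost or clipped samples of oversampled signals \cite{marks,abel}. Laska et al.\ \cite{laska} used it to show that a nonzero saturation rate can improve compressive acquisition, and stable recovery from clipped measurements has been studied recently in \cite{alharbi,abdalla}. However, redundancy costs bits. For a fixed oversampling factor it even reduces the exponent of the error decay in $R$, even with nonlinear recovery (cf.\ \cite{thao}). Modulo ADCs \cite{modulo} avoid saturation by changing the hardware. To our knowledge, no previous lower bound separates the conventional uniform ADC from ADX by an unbounded factor over all filters, sampling rates, and decoders.

In this work, we find the exact high-rate limit of the front end of \cite{source} for bandlimited Gaussian inputs whose PSD is bounded above and away from zero on the band. For a flat PSD of unit power, it is $(\frac43+o(1))4^{-R}\ln R$. Thus, the factor $R$ can be reduced to $\ln R$, and no further. We also identify the constant for every PSD in this class, and show that it is governed by long bursts of overloaded samples. The converse allows the filter to be any measurable function that depends on $R$.

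Sans-serif letters denote random signals. We identify $\T=[-\frac12,\frac12]$ with the circle, and integrals without limits are over $\T$. We write $|B|$ for the measure or cardinality of a set, and $\widehat c(\theta)=\sum_n c[n]e^{-j2\pi n\theta}$. Entropy and mutual information are denoted by $\Ent$ and $\MI$ and measured in nats. Constants in $O(\cdot)$, and the generic constant $C>0$, may depend on $S$ and on parameters that are declared fixed.

\section{System Model}
\subsection{Acquisition System}
The input $\rv x(t)$ is a real, zero-mean, stationary Gaussian process. We normalize its Nyquist rate to one and assume throughout that
\begin{equation}\label{eq:S}
0<S_{\min}\le S(f)\le S_{\max}<\infty \ \text{ for } |f|\le\tfrac12,\qquad S(f)=0\ \text{ otherwise}.
\end{equation}
Its power is $\sigma^2=\int S$. A real filter with frequency response $H(f)$, subject only to $\int|H|^2S<\infty$, is followed by sampling at rate $\fs>0$. This gives $\rv y[n]=(h*\rv x)(n/\fs)$, whose variance is denoted by $\sigma_{\rv y}^2$.

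The mid-rise quantizer $q$ has an even number $M$ of levels, i.e., $b=\log_2M$ bits. Since $H$ can absorb any gain, we fix the dynamic range to $[-1,1]$, so that the step size is $\Delta=2/M$. With $\bar q(u)=\Delta(\lfloor u/\Delta\rfloor+\frac12)$ denoting the quantizer without saturation, $q(u)$ is $\bar q(u)$ clipped to $[-1+\frac\Delta2,1-\frac\Delta2]$. The ADC output is
\begin{equation}
\rv z[n]=q(\rv y[n]+\rv w[n]).
\end{equation}
The dither $\rv w$ is i.i.d., independent of $\rv x$, and satisfies $|\rv w[n]|\le\Delta$. This covers the conventional ADC, $\rv w=0$, and the triangular dither of \cite{source}.

\subsection{Problem Formulation}
The decoder may be any function of the entire sequences $\rv z$ and $\rv w$. The best one is the conditional mean, whose error is periodic in $t$, so we define
\begin{equation}
\TMSE=\fs\int_0^{1/\fs}\E\big(\rv x(t)-\E[\rv x(t)\mid \rv z,\rv w]\big)^2\,\mathrm dt .
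\end{equation}
Let $D(R)$ be the infimum of the TMSE over $H$, $\fs$, $M$, and the dither distribution, subject to $\fs\log_2M\le R$. For $\alpha\ge1$, let $D_\alpha(R)$ be the same infimum under the additional constraint $\fs\le1+R^{-\alpha}$. Our achievability results use no dither.

\section{High-Rate Limit of the Acquisition System}
We state the results in Subsection~\ref{sec:results} and interpret them in Subsection~\ref{sec:discussion}.

\subsection{Minimum Achievable TMSE}\label{sec:results}
The dependence on the PSD enters through a frequency-weighted form of Chebyshev's inequality. We call an even, nonnegative $U\in L^1(\T)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\int|\widehat c\,|^2\,U\ \ge\ \big|\{n:|c[n]|\ge1\}\big|
\end{equation}
for every finitely supported real sequence $c$, and we set
\begin{equation}\label{eq:chi}
\chi(S)=\inf\Big\{\int SU:\ U\text{ admissible}\Big\}.
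\end{equation}

\begin{proposition}\label{prop:chi}
The function $U=1$ is admissible, and every admissible $U$ satisfies $U\ge\frac12$ almost everywhere. Hence $\frac12\sigma^2\le\chi(S)\le\sigma^2$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:chi}. \end{proof}

An admissible $U$ specifies a filter, namely one that makes the in-band PSD of the samples proportional to $1/U$. Together with a decoder that repairs overloaded samples, such filters give the following performance.

\begin{proposition}\label{prop:ach}
Assume \eqref{eq:S} and fix $\alpha\ge1$. Let $b=\log_2M\to\infty$ and $\fs=1+b^{-\alpha+o(1)}$. Then there are pre-sampling filters for which the undithered ADC achieves
\begin{equation}
\TMSE\le\big(\tfrac43\,\alpha\,\chi(S)+o(1)\big)\,4^{-b}\ln b .
\end{equation}
\end{proposition}
\begin{proof} See Appendix~\ref{app:ach}. \end{proof}

Our main result is that no other choice of filter, sampling rate, and decoder does better.

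\begin{theorem}\label{thm:main}
Assume \eqref{eq:S}. As $R\to\infty$,
\begin{equation}\label{eq:main}
D(R)=\big(\tfrac43\,\chi(S)+o(1)\big)\,4^{-R}\ln R .
\end{equation}
Moreover, $D_\alpha(R)=(\alpha+o(1))D(R)$ for every fixed $\alpha\ge1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:conv}. \end{proof}

The proofs also show how a near-optimal system has to be designed.

\begin{corollary}\label{cor:design}
Assume \eqref{eq:S}, and consider systems with $\fs\log_2M\le R$ as $R\to\infty$.
\begin{enumerate}
\item[(a)] If $\TMSE/D(R)\to1$, then $\fs=1+R^{-1+o(1)}$. If $\fs\le1$, then $\TMSE/D(R)\to\infty$.
\item[(b)] A whitening filter, $|H|^2\propto1/S$, can achieve $\TMSE\le(\frac43\sigma^2+o(1))4^{-R}\ln R\le(2+o(1))D(R)$.
\item[(c)] If $\fs\ge1$ and $|H|^2\propto(1+o(1))S^{-1/2}$ uniformly on the band, then
\[
\TMSE\ge\Big(\tfrac23\,\|S\|_\infty^{1/2}\int\sqrt S-o(1)\Big)4^{-R}\ln R .
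\]
\end{enumerate}
\end{corollary}
\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

\subsection{Discussion}\label{sec:discussion}
The constant $\frac43$ has a simple heuristic explanation for white samples. A guard band of width $\varepsilon$ allows a burst of $k$ overloaded samples to be restored, but amplifies the quantization noise power by roughly $\varepsilon^{-2k}$. If each sample overloads with probability $p\approx\exp(-1/(2\sigma_{\rv y}^2))$, long bursts are harmless precisely when $p\lesssim\varepsilon^2$. This requires $\sigma_{\rv y}^{-2}\approx4\ln(1/\varepsilon)$. The guard band costs about $R\varepsilon$ bits, so $\varepsilon$ should be just below $1/R$. The normalized granular error $\Delta^2/(12\sigma_{\rv y}^2)$ is then $\frac43\,4^{-R}\ln R$. For colored samples, every possible burst shape must be sufficiently unlikely, which is what \eqref{eq:adm} expresses.

For large $R$, the ADX distortion is $\exp(\int\ln S)\,4^{-R}$ \cite{adx}. By Theorem~\ref{thm:main}, the number of bits per Nyquist interval lost by the best uniform ADC is therefore
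\begin{equation}
\frac12\log_2\ln R+\frac12\log_2\frac{4\chi(S)}{3\exp\int\ln S}+o(1).
\end{equation}
This gap is unbounded. Thus, the distortion $O(4^{-R})$ predicted by an overload-free model with a fixed loading factor cannot be attained by any decoder.

The optimal system differs from that of \cite{source} in two respects. First, it oversamples, whereas oversampling is detrimental under the white-noise model with linear recovery \cite{adx}. Second, it obtains at most $3$\,dB from the shape of the spectrum. The formula of \cite{source} is proportional to $(\int\sqrt S)^2$ at high resolution, which can be far below $\sigma^2$. But the filter behind that formula leaves spectral peaks in $\rv y$, and peaks produce long bursts. Neither difference contradicts \cite{source}, where the recovery is linear and overload is excluded.

The lower bound in \eqref{eq:main} remains valid if $b$ must be an integer. In that case, we apply Proposition~\ref{prop:ach} with $b=\lfloor R-1/\ln R\rfloor$ and $\fs=R/b$. This attains \eqref{eq:main} within a factor $4+o(1)$ for all $R$, and within $1+o(1)$ along budgets with $R-b\to0$.

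All our TMSE bounds are asymptotic. We have not estimated the $o(1)$ terms and claim no gain at any particular resolution.

\section{Examples}\label{sec:examples}
We now evaluate \eqref{eq:chi}. Let $r[n]=\E\,\rv x(n)\rv x(0)$.

First, suppose that $r/\sigma^2$ is the autocorrelation of some stationary $\pm1$-valued sequence. This includes the flat PSD and, through a two-state Markov chain, $r[n]=\sigma^2\lambda^{|n|}$ with $|\lambda|<1$. Take $c$ in \eqref{eq:adm} to be $L$ consecutive terms of that sequence. Averaging gives $\int(K_L*S)U\ge\sigma^2$, where $K_L$ is the Fej\'er kernel. Letting $L\to\infty$ yields $\chi(S)=\sigma^2$ by dominated convergence, so whitening is asymptotically optimal. For the flat PSD, the optimum is $(\frac43+o(1))\sigma^2M^{-2}\ln\ln M$, compared with $(\frac43+o(1))\sigma^2M^{-2}\ln M$ in \cite{hui}.

Next, $\chi(S)<\sigma^2$ can occur. For $c\in\mathbb R^4$, let $N(c)$ count the entries of modulus at least one, and let
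\[
Q(c)=(c_1-\sqrt2c_2+c_3)^2+(c_2-\sqrt2c_3+c_4)^2 .
\]
There are $\delta,K>0$ such that $N(c)\le(1-\delta)\|c\|^2+KQ(c)$ for all $c$. Otherwise, counterexamples with $\delta\to0$ and $K\to\infty$ would eventually satisfy $1\le\|c\|^2\le8$, and a limit point would have $Q(c)=0$ and $N(c)\ge\|c\|^2\geq 1$. The latter forces $c\in\{0,\pm1\}^4\setminus\{0\}$, which is incompatible with $Q(c)=0$. Summing the inequality over all windows of length four shows that
\[
U(\theta)=1-\delta+\tfrac K2\big(2\cos2\pi\theta-\sqrt2\big)^2
\]
is admissible. Hence $\chi(S)<\sigma^2$ whenever the power is concentrated closely enough around $f=\pm\frac18$.

Finally, let $S=1+A\,\ind_{|f|<1/(2A)}$ on the band, with $A>1$ fixed. Then $\sigma^2=2$, and Corollary~\ref{cor:design}(c) gives $\TMSE\ge(\frac14\sqrt A-o(1))D(R)$ for the filter $|H|^2\propto S^{-1/2}$. The filter that is optimal for linear recovery without overload can thus miss the limit by an arbitrarily large factor, even when it is paired with the best decoder.

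\section{Conclusion}
We determined the minimum high-rate TMSE of a filtered uniform ADC with unrestricted recovery, including its constant, for bandlimited Gaussian inputs satisfying \eqref{eq:S}. A vanishing amount of oversampling reduces the cost of overload from a factor of order $R$ to one of order $\ln R$, and the latter is unavoidable. Spectra with zeros in the band and sharp bounds at finite resolution remain open.

\appendix
\section{Proof of Proposition \ref{prop:chi}}\label{app:chi}
Parseval's identity shows that $U=1$ is admissible. Now let $U$ be admissible and take $c[n]=\sqrt2\cos(2\pi\theta_0n+\varphi)$ for $0\le n<L$, with $\varphi$ uniform on $[0,2\pi)$. Each entry has modulus at least one with probability $\frac12$. Averaging \eqref{eq:adm} gives $L(K_L*U)(\theta_0)\ge L/2$. Since $K_L*U\to U$ almost everywhere, the claim follows. \qed

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}
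We begin with two facts that are also used in the converse. Let $\rv g$ be Gaussian with standard deviation $s$ and independent of $(\rv u_1,\rv u_2)$. The expected number of thresholds between $\rv g+\rv u_1$ and $\rv g+\rv u_1+\rv u_2$ is at most
\begin{equation}\label{eq:cross}
\Big(\frac1\Delta+\frac1{2s}\Big)\E|\rv u_2|\quad\text{for $\bar q$ and $q$},
\qquad\text{and also at most}\quad \frac{M}{2s}\,\E|\rv u_2|\quad\text{for $q$}.
\end{equation}
Indeed, the density of $\rv g$ is at most $1/(2s)$, and its values on a grid of spacing $\Delta$ sum to at most $1/\Delta$ plus its maximum.

The second fact is a version of the classical whiteness of fine quantization noise \cite{bennett,zamir}. We need it to hold conditionally on the whole output, and in the presence of small spectral gaps.

\begin{lemma}\label{lem:white}
Consider a sequence of step sizes $\Delta$ and zero-mean stationary Gaussian sequences $\rv y$ with PSDs $P$, such that $|\{P<A\Delta^2\}|\to0$ for every fixed $A$. Let $\bar{\rv z}=\bar q(\rv y+\rv w)$. Then
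\[
\rv y+\rv w-\bar{\rv z}=\rv d+\rv r ,
\]
where all sequences are jointly stationary, $\E\,\rv r[0]^2=o(\Delta^2)$, and $\rv d$ is white with variance $(\frac1{12}+o(1))\Delta^2$ and satisfies $\E[\rv d[n]\mid\bar{\rv z},\rv w]=0$.
\end{lemma}
\begin{proof}
Scale so that $\Delta=1$, and fix $A$ and an integer $L$. Split each cell into $L$ equal subcells. For a block of $n$ samples, let $\Ent_1$ and $\Ent_L$ denote the entropies of the cell and subcell indices, conditioned on $\rv w$.

Let $\rv u$ be an independent Gaussian sequence with PSD $A\ind_{P<A}$, and put $\rv y^+=\rv y+\rv u$. A block of $\rv y^+$ has covariance $\Sigma\succeq AI$. Denote its density by $\phi$ and its differential entropy by $\mathfrak h$. Each subcell has volume $L^{-n}$, so $\Ent_L(\rv y^+)\ge\mathfrak h+n\ln L$. If $\rv y'$ is uniform on the unit cell containing $\rv y^+$, then Gibbs' inequality gives
\[
\Ent_1(\rv y^+)\le-\E\ln\phi(\rv y')\le\mathfrak h+n\big(A^{-1/2}+(2A)^{-1}\big).
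\]
Here we expanded the quadratic form and used $\|\rv y'-\rv y^+\|^2\le n$ and $\E\|\Sigma^{-1}\rv y^+\|^2\le n/A$.

Since $\E\,\rv u[0]^2\to0$, \eqref{eq:cross} shows that corresponding indices of $\rv y$ and $\rv y^+$ differ by an integer whose mean absolute value tends to zero. The entropy of this integer therefore tends to zero as well. Replacing $\rv y^+$ by $\rv y$ thus changes $\Ent_1/n$ and $\Ent_L/n$ by $o(1)$, uniformly in $n$. As $A$ is arbitrary, the positions $\rv k[i]\in\{1,\dots,L\}$ of the subcells within their cells satisfy
\[
\Ent\big(\rv k[1],\dots,\rv k[n]\mid\bar{\rv z}[1],\dots,\bar{\rv z}[n],\rv w\big)\ge n(\ln L-o(1)).
\]
By the chain rule, for each $m$ the left side is at most $2m\ln L$ plus $n$ times the entropy of $\rv k[0]$ given $\rv w$, $(\rv k[i])_{-m\le i<0}$, and $(\bar{\rv z}[i])_{|i|\le m}$. Letting $n\to\infty$ and then $m\to\infty$ gives
\[
\Ent(\rv k[0]\mid\mathcal F_0)\ge\ln L-o(1),\qquad \mathcal F_n=\sigma\big(\bar{\rv z},\rv w,(\rv k[i])_{i<n}\big).
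\]
By Pinsker's inequality, the conditional law of $\rv k[0]$ is within $o(1)$ of uniform in mean total variation.

Let $\rv e[n]$ be the center of subcell $\rv k[n]$ relative to the center of its cell, and set $\rv d[n]=\rv e[n]-\E[\rv e[n]\mid\mathcal F_n]$. This is a martingale difference sequence with variance $(1-L^{-2})/12+o(1)$. The remainder $\rv r[0]$ has $L^2$ norm at most $1/(2L)+o(1)$. It remains to let $L\to\infty$ slowly.
\end{proof}

We use Lemma~\ref{lem:white} through the triangle inequality. If a stationary sequence differs from $\pm\rv d$ by $o(\Delta^2)$ in mean square, then a filter with squared magnitude $\Omega$, where $\sup\Omega=O(1)$, maps it to a sequence of mean square
\begin{equation}\label{eq:filtered}
\frac{\Delta^2}{12}\Big(\int\Omega+o(1)\Big).
\end{equation}
Below, we write $\Ss(\theta)=\fs S(\fs\theta)$ for $\theta\in\T$. Note that $\Ss\to S$ in $L^1$ as $\fs\to1$.

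\medskip\noindent\textbf{Filter.}
Fix an admissible $U_0$ and $\delta\in(0,1)$. Inequality \eqref{eq:adm} extends to all real $c\in\ell^2$, because trigonometric polynomials are dense in $L^2(U_0)$ and $U_0\ge\frac12$. Define $U=(1-\delta)^{-2}U_0$ on $\{U_0\le\delta^{-2}\}$ and $U=\delta^{-2}$ elsewhere. Split $c=c_1+c_2$ according to these two frequency sets. If $|c[n]|\ge1$, then $|c_1[n]|\ge1-\delta$ or $|c_2[n]|\ge\delta$. Hence $U$ also satisfies \eqref{eq:adm} for all real $c\in\ell^2$. Moreover, $U$ is bounded and $U\le(1-\delta)^{-2}U_0$.

Put $\lambda=4\alpha(1+\delta)\ln b$ and $\varepsilon=1-1/\fs=b^{-\alpha+o(1)}$, and choose
\[
H(f)=\big(\lambda\fs S(f)U(f/\fs)\big)^{-1/2},\qquad|f|<\tfrac12 .
\]
The PSD of $\rv y$ is then $P=1/(\lambda U)$ for $|\theta|<(1-\varepsilon)/2$. It vanishes on the guard band of width $\varepsilon$ centered at $\theta=\frac12$.

Let $\mathcal O$ be the set of times at which $\rv z$ takes one of its two extreme values. For a finite set $J$ and signs $s_n$, the event $\{s_n\rv y[n]\ge1-\Delta,\ n\in J\}$ is convex. Its probability is thus at most $e^{-d^2/2}$, where $d^2$ is the infimum of the squared Cameron--Martin norm $\int|\widehat c\,|^2/P$ over sequences $c$ in the event. By \eqref{eq:adm}, $d^2\ge\lambda(1-\Delta)^2|J|$. Summing over the signs gives
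\begin{equation}\label{eq:joint}
\Pr(J\subset\mathcal O)\le p^{|J|},\qquad p=2e^{-\lambda(1-\Delta)^2/2}=b^{-2\alpha(1+\delta)+o(1)} .
\end{equation}

\medskip\noindent\textbf{Repair of overloaded samples.}
As in \cite{marks}, we use linear relations among the samples that are imposed by the guard band. Set
\[
m=\lceil5b\rceil,\qquad\tau=\frac1\varepsilon\sum_{l=1}^m\frac1l,\qquad N=\lceil3m\tau\rceil,\qquad
F(u)=\prod_{l=1}^m\frac{\sin(\pi u/(l\tau))}{\pi u/(l\tau)} ,
\]
and note that $\sqrt p\,\tau\to0$. The function $F$ is a sinc product of Ingham's type \cite{ingham}. Its Fourier transform is supported in $[-\frac\varepsilon2,\frac\varepsilon2]$, and $|F(u)|\le(l\tau/|u|)^l$ for every $l\le m$. Taking $l=\min\{m,\lfloor|u|/(3\tau)\rfloor\}$ gives
\begin{equation}\label{eq:F}
|F(u)|\le3^{1-|u|/(3\tau)}\quad(|u|\le N),\qquad|F(u)|\le3^{-m}(N/|u|)^m\quad(|u|>N).
\end{equation}

We define a stationary estimate $\check{\rv y}$ by describing it at time $0$. If $0\notin\mathcal O$, put $\check{\rv y}[0]=\rv z[0]$. Otherwise, let
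\[
J=\{i\in\mathcal O:0<|i|\le N\},\qquad Y(u)=\prod_{i\in J}\big(1+|u|/|i|\big).
\]
If $Y(N)>2^{m/2}$, declare a failure and put $\check{\rv y}[0]=0$. If not, then $|J|\le m/2$ because $Y(N)\ge2^{|J|}$, and we put
\[
\check{\rv y}[0]=-\sum_{0<|n|\le N}a[n]\rv z[n],\qquad a[n]=(-1)^nF(n)\prod_{i\in J}\Big(1-\frac ni\Big).
\]
For each of the finitely many possible sets $J$, the sequence $a$ is summable and $\widehat a$ is supported in the guard band. Thus $\sum_na[n]\rv y[n]=0$ almost surely. Since $a[0]=1$ and $a$ vanishes on $J$,
\begin{equation}\label{eq:repair}
|\check{\rv y}[0]-\rv y[0]|\le\frac\Delta2\sum_{|n|\le N}|F(n)|Y(n)+\sum_{|n|>N}|a[n]\rv y[n]| .
\end{equation}

To bound the first sum, write $Y(u)^2=\prod_{0<|i|\le N}\big(1+\ind_{i\in\mathcal O}(2|u|/|i|+u^2/i^2)\big)$, expand the product, and apply \eqref{eq:joint}. Using $\prod_{i\ge1}(1+v^2/i^2)\le e^{\pi|v|}$, we obtain for large $b$
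\begin{equation}\label{eq:moment}
\E\big[\ind_{0\in\mathcal O}Y(u)^2\big]\le p\exp\big(4p|u|(1+\ln N)+2\pi\sqrt p\,|u|\big)\le p\,e^{8\sqrt p|u|}.
\end{equation}
By \eqref{eq:F} and Minkowski's inequality, the first term of \eqref{eq:repair}, restricted to $\{0\in\mathcal O\}$, has $L^2$ norm $O(\Delta\sqrt p\,\tau)=o(\Delta)$.

For $|n|>N$, we have $Y(n)\le(|n|/N)^{m/2}2^{m/2}$, and so $|a[n]|\le2^{-m}(N/n)^2$. The second term of \eqref{eq:repair} therefore has $L^2$ norm $O(N2^{-m})=o(\Delta)$. Finally, \eqref{eq:moment} bounds the failure probability by $2^{-m}e^{8\sqrt pN}=2^{-m+o(m)}$. By the Cauchy--Schwarz inequality, failures contribute at most $2^{-m/2+o(m)}=o(\Delta^2)$ to the mean-squared error.

\medskip\noindent\textbf{Reconstruction.}
Outside $\mathcal O$ we have $\check{\rv y}=\bar{\rv z}$. Everywhere, $|\bar{\rv z}-\rv y|\le\Delta/2$, and $p\to0$. Consequently, $\E(\check{\rv y}[0]-\bar{\rv z}[0])^2=o(\Delta^2)$. By Lemma~\ref{lem:white}, $\check{\rv y}-\rv y$ differs from $-\rv d$ by $o(\Delta^2)$ in mean square.

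There is no aliasing, so $\rv x(t)$ is obtained from $\rv y$ by the in-band filter $e^{j2\pi\fs\theta t}/H(\fs\theta)$, whose squared magnitude is $\lambda\Ss U$. We apply this filter to $\check{\rv y}$. By \eqref{eq:filtered}, the error is, uniformly in $t$,
\[
\frac{\lambda\Delta^2}{12}\Big(\int SU+o(1)\Big)=\frac43\,\alpha(1+\delta)\Big(\int SU+o(1)\Big)4^{-b}\ln b .
\]
Letting $\delta\to0$ and $\int SU_0\to\chi(S)$ slowly completes the proof. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:conv}
For the upper bounds, take $\fs=1+R^{-\alpha}/\ln R$ and the largest even $M$ within the budget. Then $b=R-o(1)$, and Proposition~\ref{prop:ach} applies.

For the lower bounds, we first prove three lemmas that hold for every system. Let $P$ be the PSD of $\rv y$, and let $S_{\rv e}\le P$ be the PSD of $\rv y-\E[\rv y\mid\rv z,\rv w]$. Put $\rho=S_{\rv e}/P$, with $\rho=1$ where $P=0$. We use repeatedly that revealing additional stationary side information can only decrease the error PSD. The first lemma adapts the separation of sampling and coding errors in \cite{subnyq,adx}.

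\begin{lemma}\label{lem:reduce}
$\TMSE\ge S_{\min}(1-\fs)^++\int\Ss\,\rho$.
\end{lemma}
\begin{proof}
Let $f_k=\fs(\theta+k)$, so that $P=\fs\sum_kS(f_k)|H(f_k)|^2$. The estimate $\E[\rv x(t)\mid\rv y,\rv w]$ is obtained from $\rv y$ by the filter
\[
\Gamma_t=\frac{\fs}{P}\sum_kS(f_k)H^*(f_k)e^{j2\pi f_kt},
\]
taken to be zero where $P=0$. Therefore, $\E[\rv x(t)\mid\rv z,\rv w]$ has variance $\int|\Gamma_t|^2(P-S_{\rv e})$. The time average of $|\Gamma_t|^2$ is at most $\tilde S/P$, where $\tilde S=\fs\max_kS(f_k)\ge\Ss$. Thus $\TMSE\ge\sigma^2-\int\tilde S+\int\tilde S\rho$. Finally, $\int\tilde S$ is the power of $\rv x$ in a set of measure $\fs$, so $\sigma^2-\int\tilde S\ge S_{\min}(1-\fs)^+$.
\end{proof}

The next lemma says that a perturbation that rarely changes the ADC output cannot be estimated.

\begin{lemma}\label{lem:perturb}
Let $\mathcal G$ be stationary side information that includes $\rv w$. Let $\rv y^\circ$ and $\rv s$ be shift-invariant functions of $\mathcal G$, with $\rv s[n]\in\{0,1\}$ and $p=\E\,\rv s[0]$. Let $\xi$ be i.i.d.\ standard Gaussian and independent of $\mathcal G$. Suppose that $\rv y=\rv y^\circ+g*(\rv s\xi)$ with $g\in\ell^2$, and put $p_{\rm c}=\Pr\big(\rv z[0]\ne q(\rv y^\circ[0]+\rv w[0])\big)$. Then
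\[
S_{\rv e}\ge|\widehat g|^2(p-\nu)\qquad\text{for some }0\le\nu\le p\text{ with }\int\nu\le2p_{\rm c}\ln(eM/p_{\rm c}).
\]
\end{lemma}
\begin{proof}
The sequence $\rv s\xi$ is white with variance $p$. Let $\nu$ be the PSD of $\E[\rv s\xi\mid\rv z,\mathcal G]$. The error PSD of $\rv y$ given $(\rv z,\mathcal G)$ is then $|\widehat g|^2(p-\nu)$, and $\int\nu\le\E(\E[\xi[0]\mid\rv z,\mathcal G])^2$.

A distribution with mean $\mu$ has divergence at least $\mu^2/2$ from the standard Gaussian. Write $\rv z_i^k=(\rv z[i],\dots,\rv z[k])$. By stationarity and the independence of the $\xi[i]$,
\[
\frac n2\,\E\big(\E[\xi[0]\mid\rv z_{-L}^L,\mathcal G]\big)^2\le\sum_{i=1}^n\MI\big(\xi[i];\rv z_{1-L}^{n+L}\mid\mathcal G\big)\le(n+2L)\,\Ent(\rv z[0]\mid\mathcal G).
\]
Letting $n\to\infty$ and then $L\to\infty$ gives $\int\nu\le2\Ent(\rv z[0]\mid\mathcal G)$. Fano's inequality bounds this entropy by $p_{\rm c}\ln(eM/p_{\rm c})$.
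\end{proof}

\begin{lemma}\label{lem:band}
Let $B\subset\{P>0\}$ be symmetric with measure $\beta>0$. Put $\sigma_B^2=\int_BP$ and $M'=1+M\min\{1,\sigma_{\rv y}\}$. For an absolute constant $c_0>0$,
\[
\int_B\rho\ \ge\ c_0\,\beta\,\min\Big\{1,\ \frac{\beta^4\sigma_{\rv y}^2}{(M'\ln M)^2\sigma_B^2}\Big\}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:perturb} with $\rv s=1$ and $\widehat g=\delta\sqrt P\,\ind_B$, where $\delta\le\frac12$. Here $\rv y^\circ$ is Gaussian with PSD $P-|\widehat g|^2$, and $\mathcal G=(\rv y^\circ,\rv w)$. By \eqref{eq:cross}, $p_{\rm c}\le\delta\sigma_BM'/\sigma_{\rv y}$. Choose $\delta=\min\{\frac12,\ c_1\beta^2\sigma_{\rv y}/(\sigma_BM'\ln M)\}$. If the absolute constant $c_1$ is small enough, then $\int\nu\le2p_{\rm c}\ln M+4\sqrt{p_{\rm c}}\le\beta/2$. Hence $\int_B\rho\ge\delta^2\beta/2$.
\end{proof}

Now consider any sequence of systems within the budget, with $R\to\infty$ and
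\begin{equation}\label{eq:hyp}
\TMSE=\big(\tfrac43\ell+o(1)\big)4^{-R}\ln R,\qquad\ell<\infty .
\end{equation}
Either let $\alpha=1$ with no further constraint, or let $\alpha>1$ and $\fs\le1+R^{-\alpha}$. It suffices to show that $\ell\ge\alpha\chi(S)$. All estimates below are for sufficiently large $R$.

\medskip\noindent\textbf{Step 1: Excluding degenerate systems.}
Let $I=\{\theta\in\T:|\theta|\le1/(2\fs)\}$. We claim that
\begin{equation}\label{eq:apriori}
\begin{gathered}
2^RR^{-4}\le M\le(1+o(1))2^R,\qquad 1-o(1)\le\fs\le1+O(R^{-1}\ln R),\\
\tfrac12R^{-4}\le\sigma_{\rv y}\le1,\qquad|B_0|\le2^{-R/6},\quad\text{where } B_0=I\cap\{P<1/M\}.
\end{gathered}
\end{equation}

Lemma~\ref{lem:reduce} gives $(1-\fs)^+=O(\TMSE)$, and hence the upper bound on $M$. It also gives $\fs\int_I\rho=O(\TMSE)$, so $P=0$ only on a fraction $O(\TMSE)$ of $I$. Since $\fs\le R$, the set $B=I\cap\{P>0\}$ has $\beta\ge1/(2R)$ and $\fs\beta\ge\frac13$. Lemma~\ref{lem:band} then yields $\TMSE\ge C^{-1}R^{-6}M'^{-2}$. Therefore $M\min\{1,\sigma_{\rv y}\}\ge2^RR^{-4}$. This proves the lower bounds on $M$ and $\sigma_{\rv y}$, as well as the upper bound on $\fs\le R/\log_2M$.

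If $\sigma_{\rv y}>1$, then $\Pr(|\rv y[0]+\rv w[0]|<1)<0.7$, and so $\Ent(\rv z[0])\le\ln3+0.7\ln M$. The Shannon lower bound on the distortion-rate function \cite{berger} gives
\[
\TMSE\ge S_{\min}e^{-2\fs\Ent(\rv z[0])}\ge C^{-1}4^{-0.7R}.
\]
(As in Lemma~\ref{lem:perturb}, the decoder is first restricted to a finite window.) This contradicts \eqref{eq:hyp}.

Lastly, apply Lemma~\ref{lem:band} to $B=B_0\cap\{P>0\}$. Here $\sigma_B^2\le1/M$ and $M'\le2M\sigma_{\rv y}$, so $\TMSE\ge C^{-1}\beta^5/(MR^2)$. Together with the bound on $I\cap\{P=0\}$, this gives $|B_0|\le2^{-R/6}$ and proves \eqref{eq:apriori}.

\medskip\noindent\textbf{Step 2: Granular error.}
For a fixed integer $K$, let $U_K=\min\{1/(4P\ln R),K\}$. By \eqref{eq:apriori}, Lemma~\ref{lem:white} applies. The output $\rv z$ is a function of $\bar{\rv z}$, and
\[
\rv y-\E[\rv y\mid\bar{\rv z},\rv w]=\rv d+\rv r-\E[\rv r\mid\bar{\rv z},\rv w].
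\]
Thus, Lemma~\ref{lem:reduce} and \eqref{eq:filtered} give
\[
\TMSE\ge4\ln R\int\Ss U_KS_{\rv e}\ge\frac{4\ln R}{3M^2}\Big(\int SU_K-o(1)\Big).
\]
It follows that $\int SU_K\le\ell+o(1)$. In particular,
\begin{equation}\label{eq:trunc}
|\{U_K=K\}|\le\frac{\ell}{KS_{\min}}+o(1).
\end{equation}
Pass to a subsequence along which each $U_K$ converges weak-$*$ in $L^\infty$. The limits increase with $K$ to an even function $U\geq0$ with
\begin{equation}\label{eq:U}
\int SU\le\ell .
\end{equation}
It remains to show that $U/\alpha$ is admissible.

\medskip\noindent\textbf{Step 3: A perturbation hidden inside bursts.}
Fix a finitely supported real sequence $c$. Let $J=\{n:|c[n]|\ge1\}$ and suppose that $k=|J|\ge2$. Also fix $\delta\in(0,1)$. There is a nonzero real sequence $v$ supported on $J$ such that $\widehat v$ vanishes to order at least $k-1$ at $\theta=\frac12$, since this imposes only $k-1$ real linear conditions.

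Put $\varepsilon=R^{-\alpha}\ln^2R$, so that $|\T\setminus I|\le\varepsilon$. Let $\psi$ equal $1$ within distance $\varepsilon$ of $\theta=\frac12$, equal $0$ beyond distance $2\varepsilon$, and be linear in between. Define
\[
\widehat r_1=\psi\widehat v,\qquad\widehat r_2=(1-\psi)\widehat v\,\ind_{B_0},\qquad t=\Delta\varepsilon^{1-k}R^{-2},\qquad g=t(v-r_1-r_2).
\]
The $L^2$ norms of $\widehat r_1$ and of its derivative are $O(\varepsilon^{k-1/2})$ and $O(\varepsilon^{k-3/2})$, respectively. The Cauchy--Schwarz inequality with weights $1+\varepsilon^2n^2$, together with \eqref{eq:apriori}, gives
\begin{equation}\label{eq:r}
\|r_1\|_1=O(\varepsilon^{k-1}),\qquad\|r_2\|_2=O(2^{-R/12}).
\end{equation}
The function $\widehat g$ vanishes outside $I\setminus B_0$. On this set $P\ge1/M$, while $t^2=4^{-R}R^{O(1)}$. Hence $|\widehat g|^2\le P/R$ everywhere.

Let $\rv y^\flat$ and $\rv u$ be Gaussian with PSDs $(1-1/R)P-|\widehat g|^2$ and $P/R$, and let $\xi$ and $\xi'$ be i.i.d.\ standard Gaussian. These four sequences and $\rv w$ are taken to be independent. Mark a burst at time $i$ by
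\[
\rv s[i]=\ind\big\{|\rv y^\flat[i+n]|\ge1+\tfrac\delta4\ \text{ for all }n\in J\big\}.
\]
The sequence $\rv s\xi+(1-\rv s)\xi'$ is i.i.d.\ standard Gaussian and independent of $(\rv y^\flat,\rv u,\rv w)$. We may therefore realize $\rv y$ as
\[
\rv y=\rv y^\circ+g*(\rv s\xi),\qquad\rv y^\circ=\rv y^\flat+\rv u+g*\big((1-\rv s)\xi'\big),
\]
which is the setting of Lemma~\ref{lem:perturb} with $\mathcal G=(\rv y^\flat,\rv u,\xi',\rv w)$.

\medskip\noindent\textbf{Step 4: The probability of a burst.}
Let $c'$ have transform $(1+\delta)\,\widehat c\,\ind_{U_K<K}$. By \eqref{eq:trunc}, we can fix $K$ so large that $|c'[n]|\ge1+\delta/2$ for all $n\in J$. Then $\rv s[0]=1$ whenever $|\rv y^\flat[n]-c'[n]|\le\delta/4$ on $J$.

We use two standard inequalities for a centered Gaussian measure. Shifting a symmetric set by a vector of Cameron--Martin norm $d$ multiplies its measure by at least $e^{-d^2/2}$. Also, the measure of a centered box is at least the product of its marginal measures \cite{sidak}. Since $\sigma_{\rv y}\le1$, the second inequality gives $\Pr(|\rv y^\flat[n]|\le\delta/4,\ n\in J)\ge C^{-1}$. The PSD of $\rv y^\flat$ is at least $(1-2/R)P$, and $1/P=4U_K\ln R$ on $\{U_K<K\}$. Consequently, $p=\E\,\rv s[0]$ satisfies
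\begin{equation}\label{eq:plow}
\frac{\ln(1/p)}{\ln R}\le2(1+\delta)^2\int|\widehat c\,|^2U_K+o(1).
\end{equation}
In particular, $p\ge R^{-C}$.

\medskip\noindent\textbf{Step 5: The error caused by bursts.}
To bound $p_{\rm c}$, we pass from $\rv y^\circ$ to $\rv y$ through
\[
\rv y^1=\rv y^\circ-t(r_1+r_2)*(\rv s\xi),\qquad\rv y=\rv y^1+t\,v*(\rv s\xi).
\]
For the first change, apply \eqref{eq:cross} to $\rv u[0]$. It is independent of all the other terms and has standard deviation at least $R^{-5}\ge\Delta$. By \eqref{eq:r}, the output at time $0$ changes with probability at most
\[
\frac{2t}\Delta\big(p\|r_1\|_1+\|r_2\|_2\big)=O(p/R^2).
\]
The second change is nonzero at time $0$ only if $\rv s[i]=1$ for some $i\in-J$, and then $|\rv y^\flat[0]|\ge1+\delta/4$. In this case, $\rv y[0]+\rv w[0]$ and $\rv y^1[0]+\rv w[0]$ saturate on the same side, unless $\rv y[0]$ or $\rv y^1[0]$ differs from $\rv y^\flat[0]$ by more than $\delta/8$. Each of these differences consists of $\rv u[0]$, which is Gaussian with variance at most $1/R$, and terms of mean square $O(t^2)$. The exception therefore has probability at most $e^{-R/C}$.

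We conclude that $p_{\rm c}=O(p/R^2)$, and Lemma~\ref{lem:perturb} gives $\int\nu=O(p/R)$. Since $\int P\le1$, we have $P\le4$ on a set of measure at least $\frac34$. Since $\widehat v$ is a fixed nonzero trigonometric polynomial, $|\widehat g|\ge t/C$ on a subset of $I$ of measure at least $\frac34$. Integrating $\Ss\rho$ over the intersection of these sets, we obtain from Lemma~\ref{lem:reduce}
\[
\TMSE\ge C^{-1}t^2p\ge p\,4^{-R}R^{2\alpha(k-1)-4-o(1)}.
\]
Now combine this with \eqref{eq:hyp} and \eqref{eq:plow}, let $R\to\infty$, and then let $\delta\to0$. This yields
\begin{equation}\label{eq:almost}
\int|\widehat c\,|^2U\ge\alpha(k-1)-2 .
\end{equation}

To remove the additive loss, let $c$ be any finitely supported real sequence with $k\ge1$ entries of modulus at least one. Apply \eqref{eq:almost} to a sum of $L\ge2$ disjointly supported translates of $c$ with independent random signs. Averaging over the signs gives $L\int|\widehat c\,|^2U\ge\alpha(Lk-1)-2$. Letting $L\to\infty$ shows that $U/\alpha$ is admissible. By \eqref{eq:U}, $\ell\ge\alpha\chi(S)$. \qed

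\section{Proof of Corollary \ref{cor:design}}\label{app:cor}
(a) If $\TMSE/D(R)\to1$, then \eqref{eq:apriori} gives $\fs-1=O(R^{-1}\ln R)$. Theorem~\ref{thm:main} excludes $\fs\le1+R^{-\alpha}$ along a subsequence for any $\alpha>1$. If $\fs\le1$, then $\TMSE\ge D_\alpha(R)$ for every $\alpha$.

(b) Take $U_0=1$ and $\alpha=1$ in Appendix~\ref{app:ach}, and apply Proposition~\ref{prop:chi}.

(c) It suffices to consider sequences satisfying \eqref{eq:hyp}. On $I$, we have $1/(4P\ln R)=(1+o(1))\kappa_R/\sqrt{\Ss}$ for some numbers $\kappa_R$. Pass to a subsequence with $\kappa_R\to\kappa\in[0,\infty]$. Since $\Ss\to S$ in measure, the limit in Step~2 is $U=\kappa/\sqrt S$. It is admissible, so Proposition~\ref{prop:chi} gives $\kappa\ge\frac12\|S\|_\infty^{1/2}$. By \eqref{eq:U}, $\ell\ge\frac12\|S\|_\infty^{1/2}\int\sqrt S$. \qed

\end{document}
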